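# Sparse random sum-of-norms problems over balls are solved in almost linear time by minimizing the Fischer–Burmeister merit function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tseng proposed solving second-order cone programs by unconstrained minimization of the Fischer–Burmeister merit function. They found the method fast on some problems and very slow on others. We prove that it runs in almost linear time on a class of sparse random problems.

The problems minimize a sum of norms and a linear term over a product of balls, with $n$ norms and balls in all, each of bounded dimension. The matrix has an expander pattern of degree about $d$ and independent centered entries, which are bounded and have bounded densities after multiplication by $\sqrt d$. The data vectors are Gaussian. Suppose that a fixed fraction of the neighbors of every block have dimension at least two. Then, with high probability, the merit function satisfies a global error bound and a global Polyak–Łojasiewicz inequality, with constants $n^{o(1)}$ when $\log n\le d\le n^{o(1)}$. Gradient descent from the origin thus comes within distance $\varepsilon$ of the solution in $n^{1+o(1)}\log(1/\varepsilon)$ arithmetic operations. If all blocks are one-dimensional, so that the problem is a linear program, the same constants are at least $n^{1-o(1)}$ with probability tending to one.

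**Key words.** Second-order cone – Merit function – Error bound – Sum of norms – Sparse random matrix – Average-case complexity

## 1. Introduction

Let $V=V_1\cup V_2$ be the vertex set of a bipartite graph, let $n=|V|$, and attach a dimension $k_v\ge1$ to each vertex. We study the second-order cone program (SOCP)

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i\in V_2}\Big\|\sum_{j\sim i}A_{ij}w_j-b_i\Big\|+\sum_{j\in V_1}\langle c_j,w_j\rangle\\
\text{subject to}&w_j\in\mathbb R^{k_j},\quad \|w_j\|\le1,\quad j\in V_1,
\end{array}\tag{1}
$$

where $j\sim i$ denotes adjacency and $A_{ij}\in\mathbb R^{k_i\times k_j}$. Sums of norms arise in facility location, plasticity and total variation imaging [1, 3]. If every $k_v$ equals one, then (1) is a linear program (LP).

Let $A$ be the matrix with blocks $A_{ij}$, and let $Z$ be the product of the unit balls of $\mathbb R^{k_v}$, $v\in V$. Write each norm in the objective as a maximum over a dual variable $s_i$ in the unit ball, and put

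$$
z:=(w,s),\qquad q:=(c,b),\qquad S:=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}.
$$

The optimality conditions for (1) form a monotone variational inequality over $Z$:

$$
(Sz+q)_v=-\rho_vz_v,\quad \|z_v\|\le1,\quad \rho_v\ge0,\quad \rho_v(1-\|z_v\|)=0,\qquad v\in V. \tag{2}
$$

We call $v$ *active* if $\rho_v>0$, and *curved* if $k_v\ge2$.

Let $\mathcal K^k:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{k-1}\mid\|x_2\|\le x_1\}$. The number $\Lambda:=1+\max_v(\|q_v\|+\sum_{v'}\|S_{vv'}\|)$ bounds $\|(Sz+q)_v\|$ on $Z$. Consider the second-order cone complementarity problem (SOCCP) in $\zeta=(z,\lambda,\sigma)$ given, for $v\in V$, by

$$
\begin{aligned}
\mathcal K^{k_v+1}\ni(1+\sigma_v,z_v)\ &\perp\ (\lambda_v,(Sz+q)_v)\in\mathcal K^{k_v+1},\\
\mathcal K^1\ni\sigma_v\ &\perp\ \sigma_v+\Lambda-\lambda_v\in\mathcal K^1.
\end{aligned}\tag{3}
$$

Collect the left members in $x(\zeta)$ and the right members in $y(\zeta)$. Since $S$ is skew-symmetric,

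$$
\langle x(\zeta)-x(\zeta'),\,y(\zeta)-y(\zeta')\rangle=\|\sigma-\sigma'\|^2. \tag{4}
$$

Each solution of (2) gives a solution $(z,\rho,0)$ of (3). There are no others, because the left side of (4) is nonpositive for two solutions, which forces $\sigma=0$.

Chen and Tseng [10] proposed solving an SOCCP by minimizing the Fischer–Burmeister (FB) merit function

$$
f(\zeta):=\sum_l\psi(x_l(\zeta),y_l(\zeta)),\qquad \psi:=\tfrac12\|\phi\|^2,\qquad \phi(x,y):=(x^2+y^2)^{1/2}-x-y. \tag{5}
$$

Here $l$ runs over the cones, and powers refer to the Jordan product. They proved that $f$ is smooth and, for monotone problems, has no stationary points other than solutions. For (3), evaluating $f$ and $\nabla f$ takes time proportional to the size of the data. The variable $\sigma$ is included only to keep $f$ from flattening as $\lambda_v\to\infty$.

The method is useful only if few iterations are needed. The experiments in [10], on sparse benchmarks and on dense random sum-of-norms problems, gave mixed results. Chen and Tseng suggested that the number of active cone constraints might be responsible.

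Later theory has left this issue open. Interior-point methods solve (1) in roughly matrix multiplication time [18], which is at least quadratic in $n$. First-order methods for conic programs converge linearly near a solution under conditions such as strict complementarity [11, 19]. Their constants depend on the instance, however, and they can pass through very slow regions [16]. For dense random LPs with $m$ constraints, $n$ variables and a planted solution, Xiong [22] proved polynomial iteration bounds, with $O(\sqrt{mn}\log(1/\varepsilon))$ iterations in the final phase.

Can gradient descent solve a typical sparse SOCP to high accuracy in about the time needed to read it? We show that it can in the following model. Fix $\kappa\ge2$, let $\log n\le d\le\sqrt n$, and let $N(I)$ denote the set of neighbors of $I\subseteq V$.

**(A1)** Each vertex has $k_v\le\kappa$ and at most $\kappa d$ neighbors. The entries of the blocks $\sqrt d\,A_{ij}$, $j\sim i$, are independent, have mean zero, lie in $[-\kappa,\kappa]$, and have densities bounded by $\kappa$. The vector $q$ is independent of $A$ and Gaussian, with identity covariance and mean $\bar q$ satisfying $\|\bar q\|_\infty\le\kappa$.

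**(A2)** If $I$ lies in one side of the graph and $|I|\le nd^{-5/4}$, then $|N(I)|\ge\sum_{v\in I}\deg v-d^{9/10}|I|$. Any two sets of at least $nd^{-1/2}$ vertices on opposite sides are joined by an edge.

**(A3)** Each vertex has at least $d/\kappa$ curved neighbors.

The scaling in (A1) makes $Aw$ comparable to $b$. Random graphs satisfy (A2) and (A3) when a fixed fraction of each side is curved and $d/\log n$ is large enough; see Lemma 10. No solution is planted, and no strong convexity or nondegeneracy is assumed.

Our main result, Proposition 5, states that under (A1)–(A3), with probability $1-O(1/n)$, the solution $\zeta^*$ is unique and

$$
\|\zeta-\zeta^*\|^2\le\Gamma f(\zeta),\qquad f(\zeta)\le\Gamma\|\nabla f(\zeta)\|^2\qquad\forall\zeta, \tag{6}
$$

where $\Gamma=(d\,n^{1/\log d})^C$ and $C$ depends only on $\kappa$. If $d=n^{o(1)}$, then $\Gamma=n^{o(1)}$, and gradient descent solves (1) in $n^{1+o(1)}\log(1/\varepsilon)$ operations. We know of no earlier bound of this kind for sparse random conic programs. Proposition 6 shows that curvature is the cause: in the LP case, (6) requires $\Gamma\ge n/(Cd^{10})$ with probability $1-O(1/d)$.

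The proof reduces (6) to lower bounds on the smallest singular values of two compressions of $A$ that are selected by the solution. For an LP these matrices are square. We show that curvature makes both of them tall, by a margin proportional to $n$. Their dependence on the solution is the main difficulty, since $A$ has no rotational invariance. We overcome it by showing that, on a likely event, conditioning on the solution increases the joint density of any $m$ entries by at most a factor $C^m$.

Several tools come from elsewhere. The density of the solution is a Kac–Rice formula for Robinson's normal map [21]; related formulas for dense Gaussian problems appear in [2, 4]. Bayati and Montanari [6] used a linear margin between the size of the active set and the number of rows for the Gaussian LASSO. Section 6 adapts spread boosting from [14] and net arguments from [20].

In what follows, $C$ denotes a constant at least one that depends only on $\kappa$ and may change at each occurrence. "With high probability" means with probability at least $1-C/n$. We may therefore assume that $n$, and hence $d$, is large in terms of $\kappa$. We write $P_{\mathcal L}$ for the orthogonal projector onto a subspace $\mathcal L$, and $\Pi$ for the projection onto $Z$. The vector $h_I$ is obtained from $h$ by setting the blocks outside $I$ to zero.

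## 2. Jordan product and the FB function

For $x,y\in\mathbb R\times\mathbb R^{k-1}$, the Jordan product is $x\cdot y=(\langle x,y\rangle,x_1y_2+y_1x_2)=L_xy$. The matrix $L_x$ is symmetric, and the identity element is $e=(1,0)$. We put $|x|:=(x^2)^{1/2}$. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K^k$ and $\langle x,y\rangle=0$. In this section $k\le\kappa+1$, and we abbreviate

$$
p:=(x^2+y^2)^{1/2},\quad \hat x:=p-y=x+\phi,\quad \hat y:=p-x=y+\phi,\quad \omega:=\langle\nabla_x\psi,\nabla_y\psi\rangle.
$$

Expanding the products gives $\hat x\cdot\hat y=\phi^2/2$. We need four known facts.

*Property 1.*

(a) $\psi$ vanishes exactly at the complementary pairs [13], and $\nabla\psi$ is globally Lipschitz [9].

(b) If $a\in\mathcal K^k$ and $a^2-x^2\in\mathcal K^k$, then $a\pm x\in\mathcal K^k$ [10, Lemma 7(d)]. In particular, $p\pm x$ and $p\pm y$ lie in $\mathcal K^k$.

(c) $\langle\nabla\psi(x,y),(x,y)\rangle=2\psi(x,y)$ and $\omega\ge0$. If $p\in\operatorname{int}\mathcal K^k$ and $g:=L_p^{-1}\phi$, then

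$$
\nabla_x\psi=-\hat y\cdot g,\qquad\nabla_y\psi=-\hat x\cdot g,\qquad \omega\ge\tfrac12\|\phi\cdot g\|^2;
$$

see [10, Proposition 1, Lemma 6 and its proof].

(d) For every $g$, the matrix $Q_g:=2L_g^2-L_{g^2}$ maps $\mathcal K^k$ into itself [12].

The next lemma is contained in [7]. We include a short proof.

**Lemma 1.** *Let $r:=(x+y-|x-y|)/2$. Then $(x-r,y-r)$ is complementary and $\|r\|\le2\|\phi(x,y)\|$.*

*Proof.* The vectors $x-r$ and $y-r$ are the positive and negative parts of $x-y$. Put $a:=\hat x+\hat y$ and $a':=|x-y|$. Then $a^2=a'^2+2\phi^2$, so $a-a'\in\mathcal K^k$ by Property 1(b). Hence $\|a-a'\|^2\le\|a\|^2-\|a'\|^2=2\|\phi\|^2$. Finally, $2r=a-a'-2\phi$. ∎

The following inequality takes the place of convexity.

**Lemma 2.** *Let $(x^*,y^*)$ be complementary, and let $\delta:=\|(x-x^*,y-y^*)\|$. Then*

$$
2\psi(x,y)\le\langle\nabla\psi(x,y),(x-x^*,y-y^*)\rangle+C\delta^{3/2}\omega^{1/4}.
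$$

*Proof.* By continuity we may assume $p\in\operatorname{int}\mathcal K^k$. Property 1(a) gives $\|\phi\|\le C\delta$ and $\omega\le C\delta^2$. Therefore

$$
0\le\langle\hat y,x^*\rangle\le\langle\hat y,x^*\rangle+\langle\hat x,y^*\rangle=\tfrac12\|\phi\|^2-\langle\hat x-x^*,\hat y-y^*\rangle\le C\delta^2.
$$

Since $2\omega=\langle\hat y,Q_g\hat x\rangle+\langle g^2,\phi^2\rangle/2$, we have $\langle\hat y,Q_g\hat x\rangle\le2\omega$. Since $Q_g\hat y$ and $2p-\hat y$ lie in $\mathcal K^k$,

$$
\|Q_g\hat y\|\le\sqrt2\langle e,Q_g\hat y\rangle=\sqrt2\langle g^2,\hat y\rangle\le2\sqrt2\langle g^2,p\rangle=2\sqrt2\langle g,\phi\rangle\le4\sqrt\omega.
$$

It follows that $\langle\hat y,Q_gx^*\rangle\le2\omega+4\sqrt\omega\,\|\hat x-x^*\|\le C\delta\sqrt\omega$.

By Property 1(d), the quadratic

$$
\langle\hat y,Q_{e+tg}x^*\rangle=\langle\hat y,x^*\rangle-2t\langle\nabla_x\psi,x^*\rangle+t^2\langle\hat y,Q_gx^*\rangle
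$$

is nonnegative for all real $t$. Its discriminant gives $\langle\nabla_x\psi,x^*\rangle^2\le C\delta^3\sqrt\omega$. By symmetry the same bound holds for $\langle\nabla_y\psi,y^*\rangle^2$. Now apply the first identity in Property 1(c). ∎

## 3. Gradient inequality and error bound

This section is deterministic. We assume that $k_v\le\kappa$ and $\|S\|\le C_0$, where $C_0$ is fixed in Section 4 and depends only on $\kappa$. The affine maps $x(\cdot)$ and $y(\cdot)$ are then $C$-Lipschitz, and so is $\nabla f$. Let $\zeta^*=(z^*,\rho,0)$ solve (3).

Using Lemma 2, we first show that an error bound for $f$ implies a gradient inequality.

**Proposition 1.** *For every $\zeta$, we have $f(\zeta)^4\le C\|\zeta-\zeta^*\|^7\|\nabla f(\zeta)\|$.*

*Proof.* Let $\delta:=\|\zeta-\zeta^*\|$, and let $X$ and $Y$ collect the vectors $\nabla_x\psi$ and $\nabla_y\psi$ over all cones. Write $X=(X^0,\bar X,X')$, where $(X^0_v,\bar X_v)$ belongs to the first line of (3) and $X'_v$ to the second. Split $Y$ in the same way. Then

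$$
\nabla_zf=\bar X+S^T\bar Y,\qquad\nabla_\lambda f=Y^0-Y',\qquad\nabla_\sigma f=X^0+X'+Y',
$$

and hence

$$
\langle X,Y\rangle=\langle\nabla_zf,\bar Y\rangle+\langle\nabla_\lambda f,X^0\rangle+\langle\nabla_\sigma f,Y'\rangle-\|Y'\|^2\le C\delta\|\nabla f\|.
$$

Summing Lemma 2 over the cones and using Hölder's inequality gives

$$
2f\le\delta\|\nabla f\|+C\delta^{3/2}\langle X,Y\rangle^{1/4}.
$$

Since $\|\nabla f\|\le C\delta$, the right side is at most $C\delta^{7/4}\|\nabla f\|^{1/4}$. ∎

We encode a solution by $u^*:=z^*-(Sz^*+q)$. Then $z^*=\Pi(u^*)$ and $\rho_v=(\|u_v^*\|-1)_+$. For any $u$ and $0\le\tau<1$, define

$$
\mathcal F_v^\tau:=\begin{cases}\mathbb R^{k_v}&\text{if }\|u_v\|\le1+\tau,\\\{0\}&\text{otherwise,}\end{cases}\qquad
\mathcal T_v^\tau:=\begin{cases}\mathbb R^{k_v}&\text{if }\|u_v\|\le1-\tau,\\u_v^\perp&\text{otherwise.}\end{cases}
$$

Let $\mathcal F_I^\tau$ and $\mathcal T_I^\tau$ denote the direct sums over $v\in I$. Note that $\mathcal T_v^\tau\ne\{0\}$ whenever $v$ is curved.

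For $0<\tau,\gamma<1$, we call the solution *$(\tau,\gamma)$-regular* if the spaces defined by $u^*$ satisfy

$$
\|P_{\mathcal T_V^\tau}Sh\|\ge\gamma\|h\|\qquad\forall h\in\mathcal F_V^\tau. \tag{7}
$$

This is a quantitative form of primal and dual nondegeneracy [1]. Although it concerns only the solution, it yields a global bound.

**Proposition 2.** *If $\zeta^*$ is $(\tau,\gamma)$-regular, then $\|\zeta-\zeta^*\|\le C\Lambda^2\tau^{-1}\gamma^{-2}f(\zeta)^{1/2}$ for every $\zeta$.*

*Proof.* Let $\delta:=\|\zeta-\zeta^*\|$ and $h:=z-z^*$, and let $x^*,y^*$ correspond to $\zeta^*$. Lemma 1 gives $r$ with $\|r\|^2\le8f(\zeta)$ such that $\tilde x:=x(\zeta)-r$ and $\tilde y:=y(\zeta)-r$ are complementary in every cone. Write their components in $\mathcal K^{k_v+1}$ as $(\alpha_v,\tilde z_v)$ and $(\tilde\lambda_v,\tilde g_v)$. Let $r_v$ be the part of $r$ in the two cones at $v$, and put $\epsilon_v:=|\sigma_v|+2\|r_v\|$. Then

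$$
\max\big\{|\alpha_v-1|,\ \|\tilde z_v-z_v\|,\ |\tilde\lambda_v-\lambda_v|,\ \|\tilde g_v-(Sz+q)_v\|,\ \tilde\lambda_v-\Lambda\big\}\le\epsilon_v. \tag{8}
$$

The last bound holds because $\tilde y$ is nonnegative in the second line of (3).

Both terms of

$$
\beta_v:=\rho_v\big(\alpha_v-\langle\tilde z_v,z_v^*\rangle\big)+\big(\tilde\lambda_v+\langle z_v^*,\tilde g_v\rangle\big)
$$

are nonnegative, and

$$
\sum_v\beta_v\le\langle\tilde x,y^*\rangle+\langle x^*,\tilde y\rangle=-\langle\tilde x-x^*,\tilde y-y^*\rangle.
$$

By (4), the right side is at most $C\|r\|\delta-\|\sigma\|^2-\|r\|^2$. Thus

$$
\Omega:=\sum_v(\beta_v+\epsilon_v^2)\le C\|r\|\delta. \tag{9}
$$

We first bound $h$ outside $\mathcal F_V^\tau$. If $\rho_v>\tau$, then $\|z_v^*\|=1$ and

$$
\|\tilde z_v-\alpha_vz_v^*\|^2\le2\alpha_v\big(\alpha_v-\langle\tilde z_v,z_v^*\rangle\big)\le\min\{2\alpha_v\beta_v/\tau,\ 4\alpha_v^2\}.
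$$

By (8), either $\alpha_v\le2$ or $\alpha_v\le2\epsilon_v$. Hence $\|h_v\|^2\le C(\beta_v+\epsilon_v^2)/\tau$, and $\|h-P_{\mathcal F_V^\tau}h\|^2\le C\Omega/\tau$.

Next, every $v$ satisfies

$$
\|P_{\mathcal T_v^\tau}\tilde g_v\|^2\le\min\{2\tilde\lambda_v\beta_v/\tau,\ \tilde\lambda_v^2\}.
$$

If $\|u_v^*\|\le1-\tau$, this follows from $\beta_v\ge\tau\tilde\lambda_v$ and $\|\tilde g_v\|\le\tilde\lambda_v$. Otherwise, let $a$ be the length of the component of $\tilde g_v$ along $z_v^*$. Then $\beta_v\ge\tilde\lambda_v-a$, and the left side is at most $\tilde\lambda_v^2-a^2\le2\tilde\lambda_v\beta_v$.

By (8), either $\tilde\lambda_v\le2\Lambda$ or $\tilde\lambda_v\le2\epsilon_v$. Since $Sz^*+q$ is orthogonal to $\mathcal T_V^\tau$, we obtain $\|P_{\mathcal T_V^\tau}Sh\|^2\le C\Lambda\Omega/\tau$. Applying (7) to $P_{\mathcal F_V^\tau}h$ now gives

$$
\|h\|^2\le C\Lambda\Omega/(\tau\gamma^2).
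$$

It remains to bound $\lambda-\rho$. If $\alpha_v>0$, complementarity forces $\tilde\lambda_v=\|\tilde g_v\|$. As $\rho_v=\|(Sz^*+q)_v\|$, this gives $|\lambda_v-\rho_v|\le\|(Sh)_v\|+2\epsilon_v$. If $\alpha_v=0$, then $\epsilon_v\ge1$ and $|\lambda_v-\rho_v|\le\Lambda+2\epsilon_v\le3\Lambda\epsilon_v$.

Altogether $\delta^2\le C\Lambda^2\Omega/(\tau\gamma^2)$, and (9) completes the proof. ∎

## 4. Distribution of the solution

In this section we assume only (A1). Let $\mathcal E$ be the event

$$
\|S\|\le C_0,\qquad\|q\|\le C_0\sqrt n,\qquad\|q\|_\infty\le C_0\sqrt d.
$$

For a suitable $C_0=C_0(\kappa)$, it holds with high probability. For $q$, this follows from Gaussian tail bounds and $d\ge\log n$. For $S$, we apply [5, Corollary 3.12 and Remark 3.13] to the symmetric dilation of $A$. That result concerns a symmetric $m\times m$ matrix with independent centered entries bounded by $a$, whose variances sum to at most $\nu^2$ in each row. It states that the norm exceeds $4\nu+t$ with probability at most $m\exp(-t^2/(Ca^2))$.

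On $\mathcal E$ we have $\Lambda\le C\sqrt d$ and $\|u^*\|\le C\sqrt n$.

Let $\mu$ be the density of $q$. For $J\subseteq V$, let $\Pi_J$ be the projection onto the set obtained from $Z$ by removing the constraints at $J$. For $t\ge0$, define

$$
\Psi_{J,t}(u):=\Pi_J(u)-u-(S+tI)\Pi_J(u),\qquad W_{J,t}(u):=\mu(\Psi_{J,t}(u))\,|\det\nabla\Psi_{J,t}(u)|.
$$

We omit the subscripts when $J=\emptyset$ and $t=0$. Thus $q=\Psi(u^*)$.

For any $u$, put $\rho_v:=(\|u_v\|-1)_+$, and let $H_t(u)$ be the compression of $S+\operatorname{diag}((\rho_v+t)I)$ to $\mathcal T_V^0$. If no $\|u_v\|$ equals one, then $\nabla\Pi(u)$ has blocks $(1+\rho_v)^{-1}P_{\mathcal T_v^0}$. The Jacobian of $\Psi_{\emptyset,t}$ is block triangular with respect to $\mathcal T_V^0$ and its orthogonal complement, so

$$
|\det\nabla\Psi_{\emptyset,t}(u)|=\det H_t(u)\prod_v(1+\rho_v)^{-\dim\mathcal T_v^0}. \tag{10}
$$

Here $\det H_t(u)\ge0$, because the symmetric part of $H_t(u)$ is positive semidefinite.

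**Lemma 3.** *For every $A$, $J$ and $t\ge0$, we have $\int W_{J,t}\le1$. For every $A$, the solution is almost surely unique, and $u^*$ has density $W$.*

*Proof.* A fiber of $\Psi_{J,t}$ is an affine image of the solution set of a monotone variational inequality, so it is convex. Let $O$ be the open set where no $\|u_v\|$ equals one and the Jacobian is nonsingular. A point of $O$ is isolated in its fiber, and is therefore the whole fiber. Changing variables gives $\int W_{J,t}=\mathbb P(q\in\Psi_{J,t}(O))\le1$.

The map $\Psi$ is onto because $Z$ is compact. It maps the complement of $O$ to a null set, by Sard's theorem and Lipschitz continuity. Hence $q\in\Psi(O)$ almost surely. ∎

The next lemma lets us treat $A$ as random after the solution has been fixed.

**Lemma 4.** *For almost every $u$ under the law of $u^*$, the following holds. Let $E$ be a set of random entries of $A$, and let $\mathcal A$ be a Borel set of matrices. Suppose that, under the original law of the entries in $E$, the event $A\in\mathcal A$ has probability at most $\pi$ for all values of the other entries. Then*

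$$
\mathbb P(A\in\mathcal A,\ \mathcal E\mid u^*=u)\le C^{|E|}\pi.
$$

*Proof.* Fix $u$ and write $W(A)$ for $W(u)$. By Lemma 3, the conditional law of $A$ has density $W(A)/\mathbb EW(A)$ with respect to its original law. Let $\mathbb E_E$ denote averaging over the entries in $E$. It suffices to show that

$$
W(A)\le C^{|E|}\,\mathbb E_EW(A)\qquad\text{whenever }\|\Psi(u)\|_\infty\le C_0\sqrt d. \tag{11}
$$

Changing the entries in $E$ within their supports changes $\Psi(u)$ by at most $C|E|/\sqrt d$ in the $1$-norm, and by at most $C\sqrt d$ in the $\infty$-norm. Thus $\|\Psi(u)-\bar q\|^2$ increases by at most $C|E|$. The factor $\mu(\Psi(u))$ therefore decreases by at most a factor $C^{|E|}$.

A single entry $\xi/\sqrt d$ enters $S$ through a matrix of rank two. So $\det H_0(u)$ is a polynomial of degree at most two in $\xi$. It is nonnegative on $\mathbb R$, and hence is a sum of terms $(a+a'\xi)^2$. By (A1), $\mathbb E\xi=0$, $|\xi|\le\kappa$ and $\mathbb E\xi^2\ge1/C$, so

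$$
(a+a'\xi)^2\le C\,\mathbb E(a+a'\xi)^2.
$$

Applying this to one entry at a time gives $\det H_0(u)\le C^{|E|}\mathbb E_E\det H_0(u)$. With (10), this proves (11). ∎

We also need three facts about a typical solution. Part (c) is an exponential form of Stein's integration by parts.

**Lemma 5.**

*(a) If $U\subseteq V$ and $|U|\ge n/\kappa^2$, then with high probability at least $n/C$ vertices of $U$ are active.*

*(b) For $0<\eta<1$ there is $\tau=\tau(\eta,\kappa)\in(0,1)$ such that, with high probability, at most $\eta n$ vertices satisfy $|\|u_v^*\|-1|\le\tau$.*

*(c) For $0<t\le1$, we have $\mathbb P(\operatorname{tr}H_t(u^*)^{-1}>Cn,\ \mathcal E)\le\exp(-tn)$, with $C$ independent of $t$.*

*Proof.* Fix $A$ with $\|S\|\le C_0$.

(a) Fix $J\subseteq V$. Where $\|u_v\|<1$ for all $v\in J$, we have $W=W_{J,0}$. Now fix the blocks of $u$ outside $J$. Then $\Psi_{J,0}$ is affine in $u_J$, with linear part given by the columns of $-S$ indexed by $J$. Its full Jacobian does not depend on $u_J$.

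Thus $W_{J,0}$, as a function of $u_J$, is either zero or a multiple of a Gaussian density with covariance at least $C_0^{-2}I$. Such a Gaussian vector is the sum of a centered Gaussian with covariance $C_0^{-2}I$ and an independent vector. All its blocks therefore lie in their unit balls with probability at most $\exp(-|J|/C)$. Since $\int W_{J,0}\le1$,

$$
\mathbb P(\text{no vertex of }J\text{ is active})\le\exp(-|J|/C).
$$

Take a union bound over the sets $J\subseteq U$ that omit at most $\theta n$ vertices, where $\theta=\theta(\kappa)>0$ is small.

(b) We have $W\le C^n$, and $\|u^*\|^2\le Cn$ on $\mathcal E$. So $W(u)\le C^n\exp(-\|u\|^2)$ on the relevant set. Integrating block by block, and summing over the possible sets of exceptional vertices, bounds the probability by $C^n\tau^{\eta n}$. This is at most $\exp(-n)$ for small $\tau$.

(c) By Lemma 3, Markov's inequality and (10), with probability at least $1-\exp(-tn)$,

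$$
\frac{W_{\emptyset,t}(u^*)}{W(u^*)}=\frac{\mu(q-tz^*)}{\mu(q)}\,\frac{\det H_t(u^*)}{\det H_0(u^*)}\le\exp(tn).
$$

On $\mathcal E$ the first factor is at least $\exp(-Ctn)$. Almost surely, each eigenvalue $\theta$ of $H_0(u^*)$ is nonzero and has $\operatorname{Re}\theta\ge0$. Hence

$$
\log\frac{|\theta+t|}{|\theta|}\ge\frac12\Big(1-\frac{|\theta|^2}{|\theta+t|^2}\Big)\ge\frac t2\operatorname{Re}\frac1{\theta+t}.
$$

Summing over the eigenvalues proves the claim. ∎

## 5. Dimension gaps at the solution

Since $S$ interchanges the two sides of the graph, (7) can hold only if

$$
\operatorname{gap}_\tau(u):=\min\big\{\dim\mathcal T_{V_2}^\tau-\dim\mathcal F_{V_1}^\tau,\ \ \dim\mathcal T_{V_1}^\tau-\dim\mathcal F_{V_2}^\tau\big\}
$$

is nonnegative at $u^*$. For $\tau=0$, the two differences add up to the sum of $k_v-1$ over the active vertices. Lemma 5(a) thus makes one of them large. In this section we assume (A1) and (A3) and show that both are large.

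The first lemma removes the dependence between $A$ and $u^*$ in Lemma 5(c).

**Lemma 6.** *Fix $0<t\le1$. If $n$ is large in terms of $t$ and $\kappa$, then with probability at least $1-\exp(-n)$,*

$$
\big|\operatorname{tr}H_t(u)^{-1}-\mathbb E\operatorname{tr}H_t(u)^{-1}\big|\le n\qquad\forall u.
$$

*Proof.* For a symmetric block-diagonal matrix $Y$ with $0\preceq Y\preceq I$, put

$$
G(Y):=Y\big(Y(S+tI)Y+I-Y^2\big)^{-1}Y.
$$

The matrix being inverted has symmetric part at least $tI$, so $\|G(Y)\|\le1/t$. If $Y$ has blocks $(1+\rho_v)^{-1/2}P_{\mathcal T_v^0}$, then $G(Y)$ is $H_t(u)^{-1}$ extended by zero.

Fix $Y$ and write $G=G(Y)$. Changing one random entry changes $S$ in two positions $(l,l')$ and $(l',l)$, by a matrix $R$ of rank at most two and norm at most $C/\sqrt d$. The new value $G'$ satisfies $G'-G=-GRG+GRG'RG$. Hence

$$
|\operatorname{tr}G'-\operatorname{tr}G|\le\frac C{\sqrt d}\big(|(G^2)_{ll'}|+|(G^2)_{l'l}|\big)+\frac C{t^3d}.
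$$

There are at most $Cnd$ random entries, and $\|G^2\|_F^2\le Cnt^{-4}$. The squares of these bounds therefore sum to at most $\nu:=Cn/(t^6d)$.

We use [8, Theorem 6.7]. Suppose that, at every point, the squares of the largest one-coordinate changes of a function of independent variables sum to at most $\nu$. Then the function deviates from its mean by more than $a$ with probability at most $2\exp(-a^2/(2\nu))$. For $a=n/2$, this probability is at most $2\exp(-t^6nd/C)$.

The matrices $Y$ have a $(1/d)$-net in operator norm of size at most $(Cd)^{\kappa^2n}$. Since $\|S\|\le C\sqrt d$ always, moving $Y$ by $1/d$ changes $\operatorname{tr}G(Y)$ by at most $Cn/(t^2\sqrt d)$. For large $d$, a union bound over the net finishes the proof. ∎

The second lemma shows that a bounded trace and many active curved vertices force a gap.

**Lemma 7.** *Let $M\ge1$ and $1/d\le t\le1$. Let $u$ be a fixed vector with*

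$$
\sum_v\rho_v\le Mn,\qquad\mathbb E\operatorname{tr}H_t(u)^{-1}\le Mn,
$$

*and suppose that at least $n/M$ curved vertices have $\rho_v\ge1/M$. Then*

$$
\operatorname{gap}_0(u)\ge\Big(\frac1{CM^5}-Mt\Big)n.
$$

*Proof.* Let $B:\mathcal T_{V_1}^0\to\mathcal T_{V_2}^0$ be the compression of $A$. Put $D_v:=\rho_v+t$, and let $D_{V_1},D_{V_2}$ be the corresponding diagonal operators. The two diagonal blocks of $G:=H_t(u)^{-1}$ are

$$
G_{V_1}=(D_{V_1}+B^TD_{V_2}^{-1}B)^{-1},\qquad G_{V_2}=(D_{V_2}+BD_{V_1}^{-1}B^T)^{-1}.
$$

Let $G_v$ be the diagonal block at $v$, and define the nonnegative numbers

$$
\bar m_v:=D_v\operatorname{tr}G_v,\qquad m_v:=\dim\mathcal T_v^0-\bar m_v.
$$

We have $\sum_{V_1}m_v=\sum_{V_2}m_v$. Indeed, both sums equal $\sum\theta^2/(1+\theta^2)$, taken over the singular values $\theta$ of $D_{V_2}^{-1/2}BD_{V_1}^{-1/2}$. If $\rho_v=0$, then $m_v=k_v-t\operatorname{tr}G_v$. Therefore

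$$
\dim\mathcal T_{V_2}^0-\dim\mathcal F_{V_1}^0\ \ge\ \sum_{v\in V_2}\mathbb E\bar m_v+\sum_{v\in V_1,\ \rho_v>0}\mathbb Em_v-Mtn. \tag{12}
$$

The same holds with the sides exchanged. It suffices to find $n/(2M)$ vertices with $\rho_v>0$ at which both expectations are at least $1/(CM^4)$.

Let $v\in V_2$ be curved, and let $B_v$ be its block row in $B$. Let $G^{(v)}$ be $G_{V_1}$ computed with this row deleted. It is independent of the block row $A_v$ of $A$, and the Schur complement formula gives

$$
G_v^{-1}=D_vI+B_vG^{(v)}B_v^T.
$$

Fix a unit vector $a\in\mathcal T_v^0$, and put

$$
\chi_v:=\langle a,B_vG^{(v)}B_v^Ta\rangle,\qquad\alpha_v:=\frac1d\sum_{j\sim v}\operatorname{tr}G_j^{(v)}.
$$

We have $\langle a,G_va\rangle\ge1/(D_v+\chi_v)$, and $G_v^{-1}$ has an eigenvalue at least $D_v+\chi_v$. Hence

$$
\operatorname{tr}G_v\ge\frac1{D_v+\chi_v},\qquad m_v\ge\frac{\chi_v}{D_v+\chi_v}. \tag{13}
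$$

The coordinates of $A_v^Ta$ at the neighbors of $v$ are independent and centered. They are bounded by $C/\sqrt d$ and have variances at least $1/(Cd)$. Since $G^{(v)}\succeq0$, averaging over $A_v$ gives

$$
\alpha_v/C\le\mathbb E_v\chi_v\le C\alpha_v,\qquad\mathbb E_v\chi_v^2\le C\alpha_v^2. \tag{14}
$$

We define the same quantities for curved $v\in V_1$ by symmetry.

The matrix $G^{(v)}-G_{V_1}$ is positive semidefinite, with rank at most $\kappa$ and norm at most $1/t$. So

$$
\frac1d\sum_{j\sim v}\operatorname{tr}G_j\le\alpha_v\le\frac1d\sum_{j\sim v}\operatorname{tr}G_j+\frac\kappa{td}.
$$

The upper bound, (14) and the degree bound give $\sum_{v\text{ curved}}\mathbb E\chi_v\le CMn$. The lower bound, (A3), (13) and the Cauchy–Schwarz inequality give

$$
\alpha_v^{-1}\le\frac{\kappa^2}d\sum_{j\sim v,\ j\text{ curved}}(D_j+\chi_j).
$$

Consequently $\sum_{v\text{ curved}}(D_v+\mathbb E\chi_v+\mathbb E\alpha_v^{-1})\le CMn$. Thus at least $n/(2M)$ curved vertices satisfy both $\rho_v\ge1/M$ and $D_v+\mathbb E\chi_v+\mathbb E\alpha_v^{-1}\le CM^2$.

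At such a vertex, (13) and Jensen's inequality give $\mathbb E\bar m_v\ge D_v/(D_v+\mathbb E\chi_v)\ge1/(CM^3)$. Also, (13), (14) and the Cauchy–Schwarz inequality give

$$
\mathbb E_vm_v\ge\frac{(\mathbb E_v\chi_v)^2}{\mathbb E_v[\chi_v(D_v+\chi_v)]}\ge\frac1{C(1+D_v\alpha_v^{-1})}.
$$

By Jensen's inequality again, $\mathbb Em_v\ge1/(CM^4)$. ∎

Combining Lemmas 5, 6 and 7, we obtain the main result of this section.

**Proposition 3.** *Under (A1) and (A3), there are $\tau,\eta\in(0,1)$, depending only on $\kappa$, such that $\operatorname{gap}_\tau(u^*)\ge\eta n$ with high probability.*

*Proof.* Counting edges shows that there are at least $n/\kappa^2$ curved vertices. By Lemmas 5 and 6, there is $M=M(\kappa)$ with the following property. For each fixed $t\in(0,1]$ and all large $n$, the vector $u^*$ lies with high probability in the deterministic set of vectors satisfying the hypotheses of Lemma 7.

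Choose $t=t(\kappa)$ so small that Lemma 7 gives $\operatorname{gap}_0(u^*)\ge2\eta n$ for some $\eta=\eta(\kappa)\in(0,1)$. Then choose $\tau$ by applying Lemma 5(b) with $\eta/\kappa$. Passing from $0$ to $\tau$ affects at most $\eta n/\kappa$ vertices, so it reduces the gap by at most $\eta n$. ∎

## 6. Regularity of the solution

In this section we assume (A1)–(A3) and prove (7). We fix $\tau$ and $\eta$ from Proposition 3 and drop the superscript $\tau$. The first lemma shows that few of the blocks at a vertex can be aligned with the solution.

**Lemma 8.** *There is $\beta=\beta(\kappa)>0$ such that the following holds with high probability. For every vertex $v$ and every unit vector $h\in\mathbb R^{k_v}$, at most $d/(4\kappa)$ curved neighbors $i$ of $v$ satisfy $\|P_{\mathcal T_i}S_{iv}h\|\le\beta/\sqrt d$.*

*Proof.* Condition on $u^*$ and fix $v$. Since $\|S_{iv}\|\le C/\sqrt d$, it suffices to consider $h$ in a $\beta$-net of size $(3/\beta)^\kappa$, with the threshold raised to $C\beta/\sqrt d$.

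For each curved neighbor $i$, choose a unit vector $a_i\in\mathcal T_i$. Under the original law of $A$, the variables $\sqrt d\,\langle a_i,S_{iv}h\rangle$ are independent and have densities at most $C$. Apply Lemma 4 to the at most $\kappa^3d$ entries in the blocks at $v$. Sum over the vertices, the net and the subsets of neighbors. The probability that $\mathcal E$ holds and the conclusion fails is at most

$$
n\,(3/\beta)^\kappa\,C^d\,(C\beta)^{d/(4\kappa)}.
$$

Since $d\ge\log n$, this is at most $1/n$ for small $\beta$. ∎

Next we show that approximate null vectors of $B:=P_{\mathcal T_{V_2}}A$ cannot be too concentrated. The argument follows the spread boosting of [14]. Losses of the form $n^{C/\log d}$ are known to occur for kernels of sparse random matrices [15].

**Lemma 9.** *Suppose that $\mathcal E$ and the conclusion of Lemma 8 hold. If $I\subseteq V_1$ and $|I|\le nd^{-5/4}$, then every vector $h$ indexed by $V_1$ satisfies*

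$$
\|h\|\le n^{C/\log d}\big(\|Bh\|+\|h-h_I\|\big).
$$

*Proof.* Put $I_0:=I$. Given $I_l$, call a vertex *private* if it has exactly one neighbor in $I_l$. Let $I_{l+1}$ consist of the vertices of $I_l$ with fewer than $d/(2\kappa)$ private curved neighbors.

By (A2), at most $2d^{9/10}|I_l|$ edges join $I_l$ to vertices that are not private. By (A3), each vertex of $I_{l+1}$ meets at least $d/(2\kappa)$ of these edges. Hence

$$
|I_{l+1}|\le4\kappa d^{-1/10}|I_l|\le d^{-1/20}|I_l|,
$$

and $I_l$ is empty once $l>20\log n/\log d$.

If $i$ is a private neighbor of $v\in I_l$, then $(Bh_{I_l})_i=P_{\mathcal T_i}A_{iv}h_v$. For $v\in I_l\setminus I_{l+1}$, Lemma 8 shows that at least $d/(4\kappa)$ of these blocks have norm at least $\beta\|h_v\|/\sqrt d$. Different vertices have disjoint sets of private neighbors, so

$$
\|h_{I_l\setminus I_{l+1}}\|\le C\|Bh_{I_l}\|\le C\big(\|Bh\|+\|h-h_{I_l}\|\big).
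$$

Thus $\|Bh\|+\|h-h_{I_l}\|$ grows by at most a factor $C$ at each step. ∎

We exclude the remaining vectors by using Lemma 4 and the dimension gap.

**Proposition 4.** *Under (A1)–(A3), with high probability the solution is $(\tau,\gamma)$-regular with $\gamma=(d\,n^{1/\log d})^{-C}$.*

*Proof.* By the symmetry between the two sides, it suffices to bound $\|Bh\|$ from below for $h\in\mathcal F_{V_1}$. Condition on a value of $u^*$ with $\operatorname{gap}_\tau(u^*)\ge\eta n$. This fixes all the spaces $\mathcal F_v$ and $\mathcal T_v$. Call $h\in\mathcal F_{V_1}$ *$\gamma$-null* if $\|h\|=1$ and $\|Bh\|\le\gamma$. Put

$$
I(h,\gamma):=\{v\mid\|h_v\|\ge\gamma/\sqrt n\}.
$$

The part of $h$ outside this set has norm at most $\gamma$. So, under the hypotheses of Lemma 9 and with $\gamma_0:=n^{-C/\log d}$,

$$
\text{every $\gamma_0$-null vector $h$ has }|I(h,\gamma_0)|>nd^{-5/4}. \tag{15}
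$$

We will use the following construction twice. Let $\gamma'\le\gamma/d$, and let $h$ be $\gamma'$-null. Round its coordinates toward zero to multiples of $\gamma'/\sqrt n$. The resulting grid vector $h'\in\mathcal F_{V_1}$ has norm at most one and is supported in $I(h,\gamma')$. On $\mathcal E$ it satisfies $\|Bh'\|\le C\gamma'$. Each of its blocks in $I(h,\gamma)$ is *large*, meaning that it has a coordinate of absolute value at least $\gamma/(2\sqrt{\kappa n})$.

A coordinate subspace of dimension $m$ contains at most

$$
\sum_{l\in\mathbb Z^m}\exp\big((n-\gamma'^2\|l\|^2)/d\big)\le\exp(n/d)\,(3\sqrt d/\gamma')^m \tag{16}
$$

grid vectors of norm at most one.

Fix a grid vector $h'$ and a set $I$ of its large blocks, and suppose that $m':=\dim\mathcal T_{N(I)}\ge n/d$. We claim that

$$
\mathbb P\big(\|Bh'\|\le C\gamma',\ \mathcal E\mid u^*\big)\le(Cd\gamma'/\gamma)^{m'}. \tag{17}
$$

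For each $i\in N(I)$ with $\mathcal T_i\ne\{0\}$, choose a neighbor $j\in I$ and a column of $A_{ij}$ that multiplies a large coordinate of $h'_j$. Let $E$ consist of the entries of these columns, so that $|E|\le\kappa m'$. Fix the other entries. Under the original law, the blocks $(Bh')_i$ are then independent, with densities on $\mathcal T_i$ at most $(C\sqrt{nd}/\gamma)^{\dim\mathcal T_i}$. A ball of radius $C\gamma'$ in $\mathbb R^{m'}$ has volume at most $(C\gamma'/\sqrt{m'})^{m'}$. Lemma 4 now gives (17).

*Step 1.* Take $\gamma=\gamma_0$ and $\gamma'=\gamma_1:=(\gamma_0/d^2)^2$. Suppose that (15) holds and some $\gamma_1$-null vector $h$ has $|I(h,\gamma_1)|\le n/\sqrt d$. By (16), summed over the possible supports, its grid vector has at most $\gamma_1^{-Cn/\sqrt d}$ possible values.

By (15), we can choose a set $I$ of $\lfloor nd^{-5/4}\rfloor$ large blocks. By (A2) and (A3), $N(I)$ contains at least $(d/\kappa-d^{9/10})|I|$ curved vertices. Hence $m'\ge nd^{-1/4}/C$. The bound in (17) is at most $\gamma_1^{m'/2}$, so the union bound is at most $\exp(-nd^{-1/4}/C)$. Outside this event,

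$$
\text{every $\gamma_1$-null vector $h$ has }|I(h,\gamma_1)|>n/\sqrt d. \tag{18}
$$

*Step 2.* Take $\gamma=\gamma_1$ and $\gamma'=\gamma_2$, to be chosen. Suppose that (18) holds and a $\gamma_2$-null vector exists. Its grid vector has a set $I$ of more than $n/\sqrt d$ large blocks. By (A2), $N(I)$ omits fewer than $n/\sqrt d$ vertices of $V_2$. With $m:=\dim\mathcal F_{V_1}$, the dimension gap gives

$$
m+\eta n/2\le m'\le\kappa n.
$$

By (16) and (17), the union bound is at most $(d/\gamma_1)^{Cn}\gamma_2^{\eta n/2}$. This is at most $\exp(-n)$ if $\gamma_2$ is a sufficiently large constant power of $\gamma_1/d$.

Finally, average over $u^*$ and add the failure probabilities of $\mathcal E$, Lemma 8 and Proposition 3. With high probability there is no $\gamma_2$-null vector, and $\gamma_2\ge(d\,n^{1/\log d})^{-C}$. ∎

## 7. Complexity of descent methods and the polyhedral case

Propositions 1, 2 and 4 give our main result.

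**Proposition 5.** *Let $\log n\le d\le\sqrt n$, and assume (A1)–(A3). There is $C=C(\kappa)$ such that, with $\Gamma:=(d\,n^{1/\log d})^C$, the following hold with probability at least $1-C/n$.*

*(a) The SOCCP (3) has a unique solution $\zeta^*$, the gradient $\nabla f$ is $C$-Lipschitz, and (6) holds.*

*(b) If $0<\theta\le1$ and $f(\zeta^{l+1})\le f(\zeta^l)-\theta\|\nabla f(\zeta^l)\|^2$ for all $l$, then*

$$
\|\zeta^l-\zeta^*\|^2\le\Gamma(1-\theta/\Gamma)^lf(\zeta^0).
$$

*(c) For every $0<\varepsilon\le1/2$, gradient descent with the Armijo rule, started at zero, finds $\zeta$ with $\|\zeta-\zeta^*\|\le\varepsilon$ in $O(nd\,\Gamma\log(n/\varepsilon))$ arithmetic operations and square roots. If $d=n^{o(1)}$, this is $n^{1+o(1)}\log(1/\varepsilon)$.*

*Proof.* (a) Propositions 2 and 4, with $\Lambda\le C\sqrt d$, give $\|\zeta-\zeta^*\|^2\le\Gamma_1f(\zeta)$, where $\Gamma_1$ is a constant power of $d\,n^{1/\log d}$. Proposition 1 then gives $f\le C\Gamma_1^7\|\nabla f\|^2$.

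(b) By (6), $f(\zeta^{l+1})\le(1-\theta/\Gamma)f(\zeta^l)$. Apply the error bound in (6).

(c) Since $\nabla f$ is $C$-Lipschitz, the Armijo rule with fixed parameters uses $O(1)$ evaluations per iteration and satisfies (b) with a constant $\theta$. Each evaluation of $f$ or $\nabla f$ costs $O(nd)$ operations. Finally, $f(0)\le C\|\zeta^*\|^2\le Cn$ and $\log\Gamma\le C\log n$. ∎

Part (b) also covers limited-memory BFGS with the angle safeguard of [10], provided that the line search enforces the Wolfe conditions. Next we verify the assumptions on the graph for random sparsity patterns.

**Lemma 10.** *Suppose that each side has at least $2n/\kappa$ curved vertices. Let each possible edge be present independently with probability $d/n$, where $C\log n\le d\le\sqrt n$. Then, with high probability, all degrees are at most $\kappa d$, and (A2) and (A3) hold.*

*Proof.* The degree bound and (A3) follow from Chernoff's inequality. Two given sets of size $\lceil n/\sqrt d\rceil$ on opposite sides have no edge between them with probability at most $\exp(-n)$. There are $\exp(o(n))$ such pairs.

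Now fix $I$ in one side, with $|I|=\nu\le nd^{-5/4}$. Then $\sum_{v\in I}\deg v-|N(I)|=\sum_i(X_i-1)_+$, where the $X_i$ are independent binomial variables with mean $a:=\nu d/n$. Put $\theta:=(n/\nu)^{1/10}$, so that $\theta a\le d^{-1/8}$. Since $\mathbb P(X_i\ge l)\le a^l$, we have $\mathbb E\theta^{(X_i-1)_+}\le1+2ad^{-1/8}$.

By Markov's inequality, the probability that some set of size $\nu$ violates (A2) is at most

$$
\binom n\nu(\nu/n)^{\nu d^{9/10}/10}\exp(2\nu d^{7/8})\le(\nu/n)^{3\nu}\le n^{-3}.
$$

Sum over $\nu$. ∎

Our last result shows that Proposition 5(a) fails without curved blocks when $d=n^{o(1)}$.

**Proposition 6.** *Let $\log n\le d\le\sqrt n$, assume (A1), and let $k_v=1$ for all $v$. With probability at least $1-C/d$, the solution $\zeta^*$ is unique and either inequality in (6) requires $\Gamma\ge n/(Cd^{10})$.*

*Proof.* The second inequality in (6) implies the first with $4\Gamma$ in place of $\Gamma$ [17, Theorem 2]. So it suffices to treat the first. Fix $A$ with $\|S\|\le C_0$. Let $J$ be the active set, and let $I:=V\setminus J$. The set $J$ and the signs $z_J^*$ determine a box containing $u^*$. On this box $\Psi$ is affine, and the density of $u^*$ is proportional to $\mu(\Psi(u))$.

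We first find a small multiplier. Given $z^*$, the variables $\rho_j$, $j\in J$, are independent. Each is a Gaussian with mean $-z_j^*(Sz^*+\bar q)_j$ and variance one, conditioned to be positive. The squares of these means sum to at most $Cn$, and Lemma 5(a) gives $|J|\ge n/C$ with high probability. Thus at least $n/C$ of the means are bounded by a constant. It follows that some $j\in J$ has $\rho_j\le d/n$, except with probability $C/n+\exp(-d/C)$.

Next we find a long edge of $Z$-feasible moves. Almost surely $S_{II}$ is nonsingular, by (10). For $j\in J$, let $h^j$ be the unit vector supported on $I\cup\{j\}$ with $(Sh^j)_I=0$ and $h_j^jz_j^*<0$. Skew-symmetry gives $(Sh^j)_j=0$. The numbers $a_{jl}:=|h_l^j|+|(Sh^j)_l|$ depend only on $A$ and the box, and $\sum_la_{jl}\le C\sqrt n$. Put $\ell:=d^{-4}n^{-1/2}$.

Consider a point of the box where $\|\Psi(u)\|_\infty\le C_0\sqrt d$. Moving two coordinates by at most $1/d$ within the box changes $\Psi(u)$ by at most $C/\sqrt d$ in the $1$-norm. This changes the density by a bounded factor. So the joint density of these two coordinates, given the box and the other coordinates, is at most $Cd^2$ at that point. Summing over $j\in J$ and $l\ne j$ gives

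$$
\mathbb P\big(\mathcal E,\ \exists\,j\in J,\ l\ne j:\ \rho_j\le d/n,\ \ ||u_l^*|-1|<\ell a_{jl}\big)\le Cd^2\cdot\frac dn\cdot\ell n^{3/2}=\frac Cd.
$$

Outside these events, choose $j\in J$ with $\rho_j\le d/n$, and put $z:=z^*+\ell h^j$. Then $z\in Z$, and (2) holds at each $l\ne j$ with multiplier $\lambda_l:=|(Sz+q)_l|\le\Lambda$. At $j$ we have $|(Sz+q)_j|=\rho_j$. Set $\lambda_j:=0$ and $\zeta:=(z,\lambda,0)$. By Property 1(a),

$$
f(\zeta)\le C\rho_j^2\le Cd^2/n^2,\qquad\text{while}\qquad\|\zeta-\zeta^*\|^2\ge\ell^2=1/(nd^8).
$$

The ratio of these two bounds proves the claim. ∎

## 8. Conclusions and final remarks

Under (A1)–(A3) with $\log n\le d\le n^{o(1)}$, the merit function method of [10] solves (1) to high accuracy in almost linear time, with high probability. The reason is close to the one suggested in [10]. Active curved constraints make the matrices that govern the solution tall, and any fixed fraction of curved neighbors suffices. For the LP in the same model, the constants in (6) are larger by a factor $n^{1-o(1)}$. Proposition 6 concerns these constants and is not a lower bound for all algorithms.

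The error bound also transfers to the residual used by projection methods. Given $z\in Z$, put $z':=\Pi(z-Sz-q)$ and $\lambda_v:=\|(z-Sz-q-z')_v\|\le\Lambda$. At $(z',\lambda,0)$, the pairs in (3) are within $\|(I-S)(z-z')\|$ of complementary pairs. Thus (6) gives $\|z-z^*\|^2\le C\Gamma\|z-z'\|^2$.

Our bounds are asymptotic, and we have not tried to make $C$ small. The model also differs from the tests in [10], which used dense matrices, uniform right-hand sides and nonnegative variables. The proof uses two features of balls: they are bounded, and a curved ball has a nonzero tangent space at every point. A second-order cone is unbounded and has an apex, so sparse SOCPs in standard form are not covered. That case remains open, as does the question of whether the factor $n^{C/\log d}$ can be removed.
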